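# Two-Point Analysis for Mean Shift: A Sharp Uni-Mode Bandwidth Bound for Smooth Convex Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed mean shift starts from a bandwidth at which the kernel density estimate has a single mode. Yuan and Li [14] gave a sufficient bandwidth proportional to the data diameter Δ. In this paper, we determine the best such bandwidth up to an optimal universal factor, for every convex $C^2$ profile with negative derivative. Two-point data sets define an explicit length $L$ that depends only on the profile. We prove that every bandwidth at least $2\Delta/(\sqrt3L)$ makes the estimate uni-modal, for any finite weighted data set in any dimension. No bandwidth below $\Delta/L$ gives this guarantee, and the factor $2/\sqrt3$ cannot be reduced for this class of profiles, even in the plane. The proof also bounds the local convergence rate of mean shift. As an extension, we obtain the exact constant, in every dimension, for all profiles with log-convex $-k'$ and for the three kernels tabulated in [14].

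## 1. Introduction

Mean shift locates a mode of a kernel density estimate by repeated weighted averaging [5]. Its output generally depends on the starting point. Annealed mean shift [12] reduces this dependence by first using a bandwidth large enough to leave one mode, and then shrinking it. One therefore needs to know how large the first bandwidth must be. For non-Gaussian kernels the question is delicate, since the number of modes need not be monotone in the bandwidth [7].

Yuan and Li [14, Proposition 3.3] answered it through half-quadratic (HQ) analysis. For a profile $k$ and data of diameter Δ, they state that the HQ objective is concave, and hence the density is uni-modal, when the bandwidth satisfies

$$\eta>\Big(2\sup_v\frac{-k''(v)}{k'(v)}\Big)^{1/2}\Delta. \tag{1}$$

Sharp results are known in special cases. On the line, Kemperman [8] characterized the families of densities all of whose mixtures are uni-modal. For the Gaussian kernel, Loog *et al.* [10] found the sharp bandwidth in terms of the radius of the support, and the sharp diameter bound $\Delta/2$ appears in Bozorgnia [2]. Aliyari Ghassabeh [1] and Pal [11] gave bandwidths that make all critical points nondegenerate, for Gaussian and for completely monotone profiles respectively. Yamasaki and Tanaka [13] proved convergence of the iterates at all bandwidths under a Łojasiewicz condition, which does not address uniqueness of the mode. We know of no result that determines the optimal bandwidth for general convex profiles in more than one dimension, even up to a constant factor.

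In this paper, we give such a result for convex $C^2$ profiles with $k'<0$. We study uni-modality of the density directly, without asking for concavity of the HQ objective. The main theorem says that no data set is worse than a pair of points whose distance is at most $2/\sqrt3$ times its diameter. Equilateral triangles show that this factor is optimal. The resulting bandwidth is never more than $1/\sqrt3$ times the right side of (1), and it is finite even when (1) is infinite.

Section 2 recalls the algorithm and reduces uni-modality to a spectral bound. Section 3 states and proves the main theorem. Section 4 derives exact constants for common kernels, and Section 5 concludes.

## 2. Background of Mean Shift Algorithm

Call a profile $k\in C^2[0,\infty)$ *admissible* if $k'<0$ and $k''\ge0$. Put

$$g=-k',\qquad \rho=-2k''/k'\ge0 .$$

Take points $x_1,\dots,x_N\in\mathbb R^d$, weights $w_i>0$ and a bandwidth matrix $\eta^2\mathbf H_0$. Let Δ be the diameter of the data in the Mahalanobis metric of $\mathbf H_0$. A linear change of variables makes the bandwidth matrix the identity and the diameter $\Delta/\eta$. Up to normalization, the density estimate and the mean shift map are then

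$$f(x)=\sum_i w_ik(|x-x_i|^2),\qquad M(x)=\sum_i q_i(x)x_i,$$

where $q_i(x)=w_ig(|x-x_i|^2)/Z(x)$ and $Z(x)=\sum_iw_ig(|x-x_i|^2)$.

Since $\nabla f=2Z(x)(M(x)-x)$, the critical points of $f$ are the fixed points of $M$. They lie in the convex hull $S$ of the data. At such a point, with $z_i=x_i-x$, differentiation gives

$$\sum_iq_iz_i=0,\qquad J:=M'(x)=\sum_iq_i\rho(|z_i|^2)z_iz_i^T,\qquad \nabla^2f=2Z(J-I). \tag{2}$$

See [3] for the Gaussian case. The norm $\|J\|$ is the local rate in [14, Proposition 3.2].

**Definition.** The estimate $f$ is *uni-modal* if its critical points form a connected set and are all global maximizers.

**Definition.** The *worst rate* $\sigma_d(D)$ is the supremum of $\|J\|$ over all critical points of all weighted data sets in $\mathbb R^d$ of diameter at most $D$.

Any positive probabilities $q_i$ with $\sum q_iz_i=0$ occur in (2): take $x=0$ and $w_i=q_i/g(|z_i|^2)$. Hence

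$$\sigma_d(D)=\sup\Big\{\sum_iq_i\rho(|z_i|^2)\langle z_i,e\rangle^2:\ \sum_iq_iz_i=0,\ \operatorname{diam}\{z_i\}\le D,\ |e|=1\Big\}, \tag{3}$$

where $q$ ranges over positive probability vectors.

**Proposition 2.1.** *Let $k$ be admissible and let the data have diameter at most $D$.*

*(a) If $\sigma_d(D)<1$, then $f$ has exactly one critical point, a nondegenerate global maximizer. Mean shift converges to it from every starting point, with root-convergence factor at most $\sigma_d(D)$.*

*(b) If $\sigma_d(D)\le1$, then $f$ is uni-modal.*

*Proof.* (a) Convexity of $k$ gives the quadratic lower bound of [6, 14]:

$$f(y)\ge f(x)+Z(x)\big(|x-M(x)|^2-|y-M(x)|^2\big). \tag{4}$$

After one step the iterates lie in $S$, where $f$ is bounded and $Z$ is bounded away from zero. So the steps tend to zero, and every accumulation point is a fixed point. Every fixed point has $\|J\|\le\sigma_d(D)<1$ and is therefore locally attracting. Thus every orbit converges, at the stated rate.

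The basins of the fixed points are open and partition $\mathbb R^d$, so there is only one. Its point is a global maximizer because $f$ does not decrease along orbits. By (4), we also have $f\ge f(x)$ on the whole polygon through the orbit of $x$.

(b) Let $x^*$ be critical. For $0<\epsilon<1$, define $f_\epsilon$ using the profile with $k_\epsilon(0)=k(0)$ and $k_\epsilon'=-g^{1-\epsilon}$, and the weights $w_ig(|x^*-x_i|^2)^\epsilon$. Then $x^*$ is critical for $f_\epsilon$. The new profile is admissible and has $\rho_\epsilon=(1-\epsilon)\rho$, so (a) applies to it. Since $f_\epsilon\to f$ locally uniformly, $x^*$ maximizes $f$.

The polygons from (a) join any other maximizer of $f$ to $x^*$ inside $S$, with $f\ge\max f-2\sup_S|f_\epsilon-f|$ along them. If the maximizers split into two disjoint nonempty compact sets, $f$ would be uniformly below $\max f$ on the boundary of a small neighborhood of one of them. These polygons exclude that. ∎

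## 3. Two-Point Analysis for Mean Shift

### 3.1. Basic Descriptions

Suppose that a critical point lies between two data points, at distances $r$ and $r'$ from them. By (2), $\|J\|$ equals

$$\phi(r,r')=\frac{rr'\big(r\rho(r^2)+r'\rho(r'^2)\big)}{r+r'} .$$

Set $\phi(0,0)=0$ and define

$$\sigma(D)=\max_{r,r'\ge0,\ r+r'\le D}\phi(r,r'),\qquad L=\sup\{D:\sigma(D)\le1\}\in(0,\infty].$$

The function σ is continuous and nondecreasing. For $r,r'>0$,

$$\phi(r,r')\le1\iff h(r)+h(r')\ge0,\qquad\text{where } h(r)=\frac1r-r\rho(r^2). \tag{5}$$

**Definition.** The *uni-mode constant* $c_d(k)$ is the infimum of all $c>0$ such that every weighted data set in $\mathbb R^d$ has a uni-modal estimate whenever $\eta\ge c\Delta$.

**Theorem 3.1.** *Let $k$ be admissible and $d\ge1$.*

*(a) For every $D>0$, we have $\sigma_1(D)=\sigma(D)$ and*

$$\sigma(D)\le\sigma_d(D)\le\sigma\big(2D/\sqrt3\big).$$

*(b) The estimate is uni-modal whenever $\eta\ge2\Delta/(\sqrt3L)$. Moreover, $c_1(k)=1/L$ and*

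$$\frac1L\le c_d(k)\le\frac2{\sqrt3}\cdot\frac1L .$$

*(c) For each $d\ge2$, no constant smaller than $2/\sqrt3$ works in (a) or (b) for all admissible profiles. This remains true for positive, smooth, strictly convex profiles with exponential decay.*

**Remark.** Since $\sigma(D)\le(\sup\rho)D^2/4$, the bandwidth in (b) is at most $(\sup\rho)^{1/2}\Delta/\sqrt3$, whereas (1) requires $(\sup\rho)^{1/2}\Delta$. If $\sigma(2\Delta/(\sqrt3\eta))<1$, Proposition 2.1 shows that the first stage of annealing reaches the same point from every start. Its root-convergence factor is at most this number.

The one-dimensional statements belong to the setting of [8], and we prove them only for completeness. The new content is the upper bound in higher dimensions and its sharpness.

### 3.2. Two Averaging Lemmas

Fix a unit vector $e$. For unit vectors $y_i$, write

$$c_i=\langle y_i,e\rangle,\qquad s_i^2=1-c_i^2,\qquad \Gamma_{ij}=-\langle y_i,y_j\rangle .$$

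Both lemmas average a pairwise constraint over two independent samples, a device familiar from proofs of Kirszbraun's theorem [9].

For $\kappa>0$, let $A_\kappa(\ell)$ be the positive solution of $\kappa(1/A-A)=\ell$. It is decreasing in $\ell$, and $A_\kappa(\ell)A_\kappa(-\ell)=1$.

**Lemma 3.2.** *Let $\mu_i>0$ and $\sum\mu_iy_i=0$. Let $p_i>0$, $\ell_i\in\mathbb R$ and $A_i\ge\max\{\kappa/p_i,A_\kappa(\ell_i)\}$. If $A_iA_j\Gamma_{ij}\le1$ for all $i\ne j$, then*

$$\sum_i\mu_i(p_is_i^2+\ell_ic_i^2)\ge0 .$$

*Proof.* The lower bounds on $A_i$ give $p_is_i^2+\ell_ic_i^2\ge\kappa(1/A_i-A_ic_i^2)$. Let $z$ take the value $A_iy_i$ with probability proportional to $\mu_i/A_i$, so that $Ez=0$. Let $z'$ be an independent copy, and put $V=E\langle z,e\rangle^2$. Then

$$0\le\tfrac12E\big[\langle z-z',e\rangle^2(1+\langle z,z'\rangle)\big]=V-\big|E[\langle z,e\rangle z]\big|^2\le V-V^2 .$$

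Hence $V\le1$, that is, $\sum\mu_i(1/A_i-A_ic_i^2)\ge0$. ∎

**Lemma 3.3.** *Let $0\le\delta_i\le3/4$, and suppose $\Gamma_{ij}\le\frac12-\delta_i-\delta_j$ for all $i\ne j$. Then there is a vector $u$ with $|u|\le1$ such that*

$$\langle u,y_i\rangle\ge c_i^2-(1-\tfrac43\delta_i)s_i^2\quad\text{for all } i.$$

*Proof.* Take any probability distribution on the indices and put

$$m=Ey,\qquad V=Ec^2,\qquad Y=\tfrac43E[\delta s^2],\qquad W=2V-1+Y.$$

By the minimax theorem, it suffices to show $W\le|m|$. Suppose that $W>|m|$. Since $Y\le Es^2=1-V$, we have $|m|<W\le V\le1$.

For independent samples,

$$2E\big[(c-c')^2(\langle y,y'\rangle+\tfrac12-\delta-\delta')\big]\ge0 .$$

Expanding, and using $|E[cy]|\ge V$, gives

$$4V^2-2V+4E[\delta(c^2+V)]\le|m|^2+E\langle T+8\delta ce,\,m\rangle, \tag{6}$$

where $T=(4c^2-1)y-2ce$. Direct computation shows $|T|=1$ and $\langle T,e\rangle=4c^3-3c$. Therefore

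$$(1+8\delta c^2)^2-|T+8\delta ce|^2=64\,\delta(1-\delta)c^2s^2\ge0 .$$

So the right side of (6) is at most $|m|^2+|m|(1+8E[\delta c^2])$. Using $E\delta=E[\delta c^2]+\frac34Y$ and rearranging, we obtain

$$(2V-1-|m|)(2V+|m|)+3VY\le(8|m|-4-4V)\,E[\delta c^2]\le0 .$$

Since $3V\ge2V+|m|>0$, this yields $(W-|m|)(2V+|m|)\le0$, a contradiction. ∎

### 3.3. The Geometric Inequality

The following proposition carries the main theorem. Convexity of the profile enters as the hypothesis $h(r)\le1/r$.

**Proposition 3.4.** *Let $h:(0,2)\to\mathbb R$ satisfy $h(r)\le1/r$, and $h(r)+h(r')\ge0$ whenever $r+r'\le2$. Let the points $r_iy_i$, with $r_i>0$ and $|y_i|=1$, have diameter at most $\sqrt3$. If $\mu_i>0$ and $\sum\mu_iy_i=0$, then*

$$\sum_i\mu_i\Big(\frac{s_i^2}{r_i}+h(r_i)c_i^2\Big)\ge0. \tag{7}$$

*Proof.* The origin lies in the convex hull of the points, so $r_i\le\sqrt3$. For a pair of points, we drop indices and use primes. The diameter bound gives

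$$2rr'\Gamma\le3-r^2-r'^2,\qquad r'\Gamma\le\sqrt3-r. \tag{8}$$

The second inequality follows by projecting the difference of the points onto $y$. The bound on Γ from the first inequality decreases in $r'$. Hence

$$r+r'\ge2\ \Longrightarrow\ \Gamma\le\Gamma_0(r):=1-\frac1{2r(2-r)}. \tag{9}$$

**Step 1: reduction to three classes of points.** For $0<\beta\le1$, put $H(\beta)=\inf_{r\le\beta}h(r)$. Then $H$ is nonincreasing and $0\le H(\beta)\le1/\beta$. Also $h(r)\ge H(r)$ for $r\le1$, and $h(r)\ge-H(2-r)$ for $r>1$. Replace $h$ by these lower bounds.

The sum in (7) is now an affine function of the values of $H$ at the points $\beta_i=\min\{r_i,2-r_i\}$. The constraints on these values define a polytope, so we may assume that they form a vertex. If they all vanish, (7) is clear.

Otherwise, let $b$ be the largest $\beta_i$ with $H(\beta_i)>0$. Then $H(b)=1/b$, for otherwise all values equal to $H(b)$ could be moved together slightly up or down. Put $a=2-b$. The points fall into three classes:

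- *inner*: $r\le b$, with $h\ge1/b$;
- *middle*: $b<r<a$, with $h=0$;
- *outer*: $r\ge a$ and $r>1$, with $h=-\lambda$ and $1/b\le\lambda\le1/(2-r)$.

Monotonicity of $H$ also gives

$$h+h'<0\ \Longrightarrow\ r+r'>2. \tag{10}$$

In each of the next two steps we apply Lemma 3.2 with $A_i=\max\{\kappa/p_i,A_\kappa(\ell_i)\}$. A point has *type P* if $A=\kappa/p$ and *type L* if $A=A_\kappa(\ell)$. Either type may be assigned in a tie. A pair is *compatible* if $AA'\Gamma\le1$. Pairs with $\Gamma\le0$ are compatible, and so are pairs of type L with $\ell+\ell'\ge0$. We check the remaining pairs, assuming $\Gamma>0$.

**Step 2: the case $a\ge12/11$.** Take

$$p=1/r,\qquad \ell=h,\qquad \kappa=\min\Big\{\frac56,\ \frac1{a-1/4}\Big\}.$$

We have $A_\kappa(-1/b)\ge3/2>\kappa\sqrt3$. Thus outer points have type L, and points of type P have $A=\kappa r<3/2$. Inner points of type L have $A\le2/3$, and middle points of type L have $A=1$.

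*(i) Type P with a non-outer point.* Two points of type P are compatible because (8) gives $rr'\Gamma\le3/4$. A point of type P and an inner point of type L have $AA'\le1$. For a middle point of type L and a point of type P with radius $r'$, (8) gives

$$AA'\Gamma=\kappa r'\Gamma\le\kappa(\sqrt3-b)\le\kappa(a-\tfrac14)\le1 .$$

*(ii) Type P with an outer point of radius $r$.* Put $\xi=\sqrt3-r$, so that $0<\xi<0.65$. By (8), it suffices that the outer point satisfy $\kappa A\le1/\xi$. This is equivalent to $\lambda\le1/\xi-\kappa^2\xi$. Since $\lambda\le1/(2-r)$, it follows from

$$\kappa^2\xi^2(2-r)\le\tfrac{25}{36}(0.65)^2\,\tfrac{10}{11}<0.267<2-\sqrt3 .$$

*(iii) An outer point of radius $r$ with a non-outer point of type L, where $h+h'<0$.* Here $A'\le1$, and $0<\Gamma\le\Gamma_0(r)$ by (9) and (10). It suffices to show $A\le1/\Gamma_0(r)$. With $\epsilon=r-1$, this follows if

$$\psi:=\frac{1}{(2-r)(1/\Gamma_0-\Gamma_0)}=\frac{(1+\epsilon)(2-4\epsilon^2)}{3-4\epsilon^2}\le\kappa .$$

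Note that $\Gamma_0>0$ means $\epsilon^2<1/2$. With $t=\epsilon-\frac12$, we have the identities

$$6(3-4\epsilon^2)(\tfrac56-\psi)=24(\epsilon-\tfrac13)^2(\epsilon+\tfrac23)+(2\epsilon-1)^2+\tfrac29,$$

$$(3-4\epsilon^2)\big(1-(r-\tfrac14)\psi\big)=\tfrac18+\tfrac34t+t^2(\tfrac{27}2+15t+4t^2).$$

The first gives $\psi\le5/6$. The second gives $\psi\le1/(r-\frac14)$ when $r\ge29/20$. For smaller $r$, that bound follows from $\psi\le5/6$. As $r\ge a$, we conclude that $\psi\le\kappa$.

*(iv) Two outer points.* Since $\Gamma>0$, we have $r^2+r'^2<3$. Thus $a<5/4$, $\kappa=5/6$, and $r,r'\in[\frac{12}{11},\frac75]$. On this interval,

$$\frac{7r}4-\frac4{7r}\ge\frac6{5(2-r)},$$

because the difference is concave and is positive at both endpoints. Hence $A\le7r/4$ and $A'\le7r'/4$. By (8),

$$AA'\Gamma\le\tfrac{49}{32}\big(3-2(\tfrac{12}{11})^2\big)=\tfrac{3675}{3872}<1 .$$

All pairs are compatible, and Lemma 3.2 gives (7).

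**Step 3: the case $a<12/11$.** Put $\theta=a/b\in[1,6/5]$. For outer points, put $\delta=\frac98(1-a/r)$. We split each summand as

$$3a\Big(\frac{s^2}r+hc^2\Big)=2\tau+ps^2+\ell c^2, \tag{11}$$

with the following choices.

| Class | $\tau$ | $p$ | $\ell$ |
|---|---|---|---|
| inner | $1$ | $3a/r-2$ | $3ah-2$ |
| middle | $s^2$ | $3a/r-2$ | $0$ |
| outer | $(1-\frac43\delta)s^2-c^2$ | $1$ | $2-3a\lambda$ |

We show that each of the two parts has a nonnegative weighted sum.

*The part τ.* For an outer point, let $\omega=1-a/r\in[0,\frac12]$, so that $\delta=\frac98\omega<\frac34$. For two outer points, (8) and $4\omega\omega'\le\omega+\omega'$ give

$$\Gamma\le\frac3{2rr'}-1\le\tfrac32(1-\omega)(1-\omega')-1\le\tfrac12-\delta-\delta'.$$

For an outer point of radius $r$ and a middle point, (8) gives

$$-\Gamma\ge\chi(r):=\frac{r^2+b^2-3}{2rb}.$$

Here $\chi(a)=\frac1{2ab}-1\ge-\frac12$ and $d\chi/dr\ge3/(2r^2)\ge d\delta/dr$. Hence $\Gamma\le\frac12-\delta$.

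Let $U$ be the closed convex set of vectors $u$ with $\tau_i+\langle u,y_i\rangle\ge0$ at all outer points. Let $u$ be its element of least norm. By Lemma 3.3, $U$ is nonempty and $|u|\le1$. Thus $\tau+\langle u,y\rangle\ge0$ also holds at inner points.

Now fix one middle point $y$. Apply Lemma 3.3 to the outer points together with $y$, giving $y$ the value $\delta=0$. We obtain $u'\in U$ with $|u'|\le1$ and $\langle u',y\rangle\ge2c^2-1$. Minimality gives $|u|^2\le\langle u,u'\rangle$, and hence $|u-u'/2|\le1/2$. It follows that

$$\langle u,y\rangle\ge\tfrac12(2c^2-1)-\tfrac12=-s^2 .$$

So $\tau_i+\langle u,y_i\rangle\ge0$ at every point. Since $\sum\mu_iy_i=0$, we get $\sum\mu_i\tau_i\ge0$.

*The part $ps^2+\ell c^2$.* Take $\kappa=\sqrt{3\theta-1}\ge\sqrt2$, and note that $A_\kappa(2-3\theta)=\kappa$. The types are as follows.

- Outer points have $\ell\le2-3\theta$ and $p=1$, so they have type L.
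- Middle points have $p\le3\theta-2\le\kappa$, because $1\le\theta\le6/5$. So they have type P.
- Inner points of type L have $A\le1/\kappa$.
- All non-outer points have $p\ge1$, and hence $A\le\kappa$.

Define $\gamma(r)=2-r^2$ for $r\le1$ and $\gamma(r)=2-r$ for $r\ge1$. We claim that every outer point and every point of type P satisfies

$$A\le\bar A(r):=\frac{\sqrt2\,r}{\gamma(r)}. \tag{12}$$

For an outer point, put $\Lambda=1/(2-r)\ge1/b$, so that $\bar A=\sqrt2(2\Lambda-1)$. It suffices to show $\kappa(\bar A-1/\bar A)\ge3a\Lambda-2$. This holds at $\Lambda=1/b$, because $\sqrt2\,\theta\ge\kappa$. The derivative of the left side in Λ is at least $2\sqrt2\kappa\ge4>3a$, so it holds for all larger Λ.

For a point of type P, write $\kappa=\sqrt2(1+\nu)$. We must show $(1+\nu)\gamma(r)\le3a-2r$ for $r\le a$. Concavity of the square root gives

$$0\le\nu\le\tfrac34(\theta-1)\le\min\{\tfrac3{20},\ 2(a-1)\}.$$

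For $r=1-t\le1$,

$$(1+\nu)\gamma(r)-(3a-2r)=\nu(1+2t-t^2)-t^2-3(a-1)\le\nu+\nu^2-3(a-1)\le0 .$$

On $[1,a]$ both sides are affine in $r$, and the inequality holds at $r=a$ because $1+\nu\le\theta$. This proves (12).

Next, $\gamma(r)\gamma(r')-(3-r^2-r'^2)$ is nonnegative. Indeed, up to exchanging $r$ and $r'$, it equals

$$\begin{cases}(1-r^2)(1-r'^2), & r,r'\le1,\\ (r-1)(r-1+r'^2), & r'\le1\le r,\\ \epsilon+\epsilon'+\epsilon^2+\epsilon\epsilon'+\epsilon'^2, & \epsilon=r-1\ge0,\ \epsilon'=r'-1\ge0 .\end{cases}$$

By (8), any two points satisfying (12) are therefore compatible.

It remains to consider an inner point of type L, for which $A'\le1/\kappa\le1/\sqrt2$. It is compatible with every non-outer point, since those have $A\le\kappa$. With an outer point, $\ell+\ell'=3a(h+h')$, so we may assume $h+h'<0$. Then (9), (10) and (12) give

$$AA'\Gamma\le\frac r{2-r}\,\Gamma_0(r)=1-\tfrac12(\Lambda-2)^2\le1 .$$

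Lemma 3.2 now gives $\sum\mu_i(p_is_i^2+\ell_ic_i^2)\ge0$. Together with (11), this proves (7). ∎

### 3.4. Proof of Theorem 3.1

**(a)** Two-point data sets give $\sigma_d\ge\sigma$.

For $d=1$, take a configuration in (3), not concentrated at zero, and put $m=\sum_{z_i>0}q_iz_i=\sum_{z_j<0}q_j|z_j|$. Then

$$\sum_iq_i\rho(z_i^2)z_i^2=\sum_{z_i>0>z_j}\frac{q_iq_j(z_i+|z_j|)}m\,\phi(z_i,|z_j|).$$

The coefficients on the right sum to at most one, so $\sigma_1\le\sigma$.

For general $d$, fix $\bar\sigma>\sigma(2D/\sqrt3)$ and a configuration in (3). For each $z_i\ne0$, write $\sqrt3z_i/D=r_iy_i$ and $\mu_i=q_ir_i$. Apply Proposition 3.4 to the function

$$r\mapsto\frac1r-\frac{D^2r}{3\bar\sigma}\,\rho\Big(\frac{D^2r^2}3\Big).$$

It is at most $1/r$ because $\rho\ge0$. It satisfies the pair condition by the computation behind (5) and the choice of $\bar\sigma$. Inequality (7) becomes

$$\sum_{z_i\ne0}q_i\Big(1-\frac{\rho(|z_i|^2)\langle z_i,e\rangle^2}{\bar\sigma}\Big)\ge0 .$$

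Thus $\sigma_d(D)\le\bar\sigma$. Let $\bar\sigma$ decrease to $\sigma(2D/\sqrt3)$.

**(b)** The sufficient condition and the upper bounds on $c_d$ and $c_1$ follow from (a) and Proposition 2.1(b).

If $D>L$, some pair with $r+r'\le D$ has $\phi(r,r')>1$. With the corresponding weights, (2) shows that $f$ has a strict local minimum along the segment joining the two points. This critical point is not a maximizer, and $f$ has a local maximum on each side of it. Hence $c_d\ge1/L$.

**(c)** Equilateral triangles were used by Duistermaat to produce extra modes of Gaussian mixtures [4]. We use the same configuration with a different profile.

Fix $0<\epsilon\le1/2$ and put $R=1+\epsilon$. Choose a smooth positive function ρ, constant for large arguments, such that

- $\rho(r^2)=\epsilon/2$ for $r\le1+\epsilon/2$;
- $\rho(r^2)\le(1+r)/r^2$ for $0<r\le2$, with equality at $r=R$.

Define

$$k(v)=\int_v^\infty\exp\Big(-\tfrac12\int_0^t\rho\Big)dt .$$

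This profile is positive, smooth, strictly convex and exponentially decaying, and $-2k''/k'=\rho$.

The function $h$ of (5) satisfies $h\ge-1$ on $(0,2]$, $h\ge0$ on $(0,1+\epsilon/2]$, and $h\ge1$ on $(0,1-\epsilon/2]$. Consequently $h(r)+h(r')\ge0$ whenever $r+r'\le2$. So $\sigma(2)\le1$ and $L\ge2$.

Place equal weights at the vertices of an equilateral triangle of circumradius $R$. Its diameter is $\sqrt3R$, and its center is a critical point. On the plane of the triangle, $J$ is the identity multiplied by

$$\tfrac12R^2\rho(R^2)=\tfrac12(1+R)>1 .$$

The center is therefore not a maximizer, and by symmetry there are at least three global maximizers. For every $d\ge2$, we conclude that

$$\sigma_d(\sqrt3R)>\sigma(2),\qquad c_d(k)\ge\frac1{\sqrt3R}\ge\frac2{\sqrt3RL}.$$

Letting $\epsilon\to0$ proves (c). ∎

## 4. Extension: Exact Bandwidths for Common Kernels

For many profiles, the lower bound in Theorem 3.1 is attained in every dimension.

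**Proposition 4.1.** *If $k$ is admissible and $-k'$ is log-convex, then $\sigma_d=\sigma$ and $c_d(k)=1/L$ for all $d$. This applies in particular to admissible completely monotone profiles.*

*Proof.* Log-convexity of $-k'$ means that ρ is nonincreasing. Replace each $z_i$ in (3) by its projection onto the line spanned by $e$. The mean stays zero, the diameter does not increase, and the sum does not decrease. Hence $\sigma_d=\sigma_1=\sigma$, and Proposition 2.1 applies. ∎

The first three profiles in Table 1 are those tabulated in [14]. The Gaussian value is known [2].

**Table 1.** Bandwidth divided by data diameter.

| $k(v)$ | Bound (1) | $c_d(k)$, for every $d$ |
|---|---|---|
| $e^{-v/2}$ | $1$ | $1/2$ |
| $1/(1+v)$ | $2$ | $\sqrt3/2$ |
| $\pi/2-\arctan v$ | $\sqrt2$ | $3^{1/4}/2$ |
| $\int_v^\infty e^{-t^2}dt$ | $\infty$ | between $3^{-1/4}$ and $2\cdot3^{-3/4}$ |

**Proposition 4.2.** *The values of $c_d(k)$ in Table 1 hold for all $d\ge1$.*

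*Proof.* Write $P=rr'$ and $Q=(r+r')^2\ge4P$.

For the first profile, $\phi=P$, so $L=2$. For the second,

$$\phi=\frac{4P(1+P)}{(1-P)^2+Q},$$

so $\phi\le1$ exactly when $3P^2+6P\le1+Q$. This holds whenever $Q\le4/3$, since then $P\le1/3$ and $3P^2+2P\le1$. It fails for $r=r'$ when $Q>4/3$. Thus $L=2/\sqrt3$. Proposition 4.1 applies to both profiles.

For the fourth profile, $\rho(v)=4v$ and $\phi=4P(Q-3P)$. The maximum over $P$ is $Q^2/3$, so $L=3^{1/4}$. Theorem 3.1 gives the stated interval.

The third profile is not covered by Proposition 4.1. Multiply all lengths by $3^{1/4}$, so that

$$\rho(r^2)=\frac{4r^2}{3+r^4},\qquad h(r)=\frac{3(1-r^4)}{r(3+r^4)} .$$

Since $h(r)<0$ for $r>1$, the rescaled threshold satisfies $L\le2$. It remains to prove $\sigma_d(2)\le1$.

Take a configuration in (3) with $D=2$, and write its nonzero points as $r_iy_i$, so that $r_i<2$. We apply Lemma 3.2 with $\mu_i=q_ir_i$, $p=1/r$, $\ell=h(r)$, $\kappa=3/4$ and

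$$A(r)=\begin{cases}3r/4,& r\le2/3,\\ r/(2-r),&2/3\le r\le4/3,\\ 4/(3(2-r)),&4/3\le r<2.\end{cases}$$

Throughout, $\kappa r\le A\le1/(\kappa(2-r))$. Also $A\le r/(2-r)$ for $r\ge2/3$. The diameter bound gives

$$r'\Gamma\le2-r,\qquad rr'\Gamma\le\tfrac12(4-r^2-r'^2)\le(2-r)(2-r').$$

The first inequality gives $AA'\Gamma\le1$ when $r'\le2/3$. The second gives it when both radii are at least $2/3$.

We finally check that $h\ge\kappa(1/A-A)$. For $r\le2/3$, this follows from $\rho(r^2)\le144/259<9/16$. For $2/3\le r\le4/3$,

$$h-\kappa(1/A-A)=\frac{3(1-r)^2(2r^3+r^2-1)}{r(2-r)(3+r^4)}\ge0 .$$

For $r\ge4/3$, the bound $\rho\le2/\sqrt3<6/5$ gives

$$-h\le\frac{6r}5-\frac1r\le\frac1{2-r}-\frac9{16}(2-r)=\kappa(A-1/A).$$

The middle inequality holds at $r=4/3$, and its right side has the larger derivative from there on.

Lemma 3.2 now yields $\sum q_i\rho(r_i^2)r_i^2c_i^2\le1$, so $\sigma_d(2)\le1$. Undoing the scaling gives $c_d(k)=3^{1/4}/2$. ∎

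## 5. Conclusion

For convex $C^2$ profiles with negative derivative, we showed that two-point data sets determine the optimal uni-mode bandwidth up to the sharp factor $2/\sqrt3$, independently of dimension and sample size. The same comparison holds for the worst local rate of mean shift. We also found the exact bandwidth constant for profiles with log-convex $-k'$ and for the three kernels of [14].

These results concern the initial bandwidth of annealing. They do not imply that later stages find the global mode. For a general profile in dimension at least two, an explicit formula for $c_d(k)$ within the interval of Theorem 3.1 remains open.
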